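Claude

*Autonomous unpublished manuscript*

MINIMIZING THE CONDITION NUMBER OF A MATRIX BY COMPLETION IN POLYNOMIAL TIME

Abstract

We solve the problem of Elsner, He and Mehrmann of choosing one unconstrained block of a real or complex matrix so that the Euclidean condition number is minimal. This fractional program is not quasi-convex, but it has an exact dual: a completion with all singular values in a given open interval exists if, and only if, the specified columns satisfy the same bounds and the matrices on an explicit line segment have enough positive eigenvalues. For rational data, the optimal value can be computed exactly, and nearly optimal completions can be constructed, in polynomial time. We also show that Hermitian data admit equally good Hermitian completions, and we give an asymptotically sharp bound for the optimal value. The main tool is a duality theorem for subspaces on which two Hermitian forms are both positive definite. Over the reals, the corresponding problems with two blocks or with three forms are NP-hard.

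1. Introduction

The study of matrices with one unspecified block goes back to Kreĭn's work on Hermitian contractions [12]. The smallest norm of a completion was determined by Parrott [15] and by Davis, Kahan and Weinberger [4]. Motivated by control theory, Elsner, He and Mehrmann [7] considered three objectives: the norm, the norm of the inverse, and their product, the condition number. They settled the first two and obtained a partial result for the third. To our knowledge, the general case of the third problem has remained open.

The positive definite case is understood [6]. Freund and Jarre [8] observed that minimizing the condition number over an affine family of positive definite matrices is a convex fractional program, and they developed a polynomial-time interior-point method for such programs. In their second numerical example, they treat a block triangular case of the problem in [7] by taking $X^TX$ as the unknown. No such substitution is available for general data. In this paper, we show that the general problem is nevertheless solvable in polynomial time.

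1.1. The problem

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb K^{m\times n}$, $B\in\mathbb K^{m\times p}$, $C\in\mathbb K^{q\times n}$ be given, with $m\ge n$. We consider the problem

$$\underset{X\in\mathbb K^{p\times q}}{\text{minimize}}\ \ \operatorname{cond}M(X)=\frac{\sigma_1(M(X))}{\sigma_n(M(X))},\qquad\text{where}\quad M(X):=A+BXC. \tag{1.1}$$

Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. We always assume that $C$ has rank $q$, which can be arranged by a rank factorization. The completion problem is the case

$$M(X)=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&X\end{bmatrix}. \tag{1.2}$$

The sublevel sets of (1.1) need not be convex or connected. For instance, the real minimizers for $M(X)=\operatorname{diag}(1,X)$, with $X$ square, are the orthogonal matrices.

Our duality theorem and our algorithm apply to the more general fractional program

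$$\underset{X\in\mathbb K^{p\times q}}{\text{minimize}}\ \ \frac{\sigma_k(M(X))}{\sigma_l(\tilde M(X))}\qquad\text{subject to}\quad \sigma_l(\tilde M(X))>0. \tag{1.3}$$

Here $\tilde M(X)=\tilde A+\tilde BX\tilde C$ is a second family with $\tilde C$ of rank $q$, the indices $k,l$ are arbitrary, and both families may have any shape. We denote the infimum in (1.1) or (1.3) by $\kappa_{\rm opt}$.

Problem (1.1) arises when a descriptor system is regularized by derivative feedback and the resulting leading matrix is to be well conditioned [2, 7]. With Hermitian data, it includes the choice of the stabilizing block of a saddle-point matrix. Problem (1.3) includes condition numbers that disregard a few outlying singular values.

1.2. Results

Set $C^+:=C^*(CC^*)^{-1}$ and

$$K:=A(I-C^+C),\qquad N:=[\,AC^+\ \ B\,],$$

$$S(z):=\begin{bmatrix}(CC^*)^{-1}&0\\0&0\end{bmatrix}-N^*(zI-KK^*)^{-1}N. \tag{1.4}$$

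Thus $S(z)$ is a Hermitian matrix of order $q+p$. Let $\gamma_1,\dots,\gamma_{n-q}$ be the singular values of $A$ restricted to $\ker C$. In the case (1.2), these are the singular values of the first block column.

Our main result is Theorem 3.3. It states that some $M(X)$ has all its singular values in $(\alpha,\beta)$ if, and only if, all $\gamma_j$ lie in $(\alpha,\beta)$ and

$$(1-t)S(\beta^2)-tS(\alpha^2)\quad\text{has at least } q \text{ positive eigenvalues for all } t\in[0,1].$$

The endpoints $t=0$ and $t=1$ correspond to the separate problems for the norm and the inverse. The interior of the segment accounts exactly for their interaction. We also prove the following results.

- For rational data, $\kappa_{\rm opt}$ can be computed exactly in polynomial time, for both (1.1) and (1.3). So can a matrix $X$ that meets any rational bound $\kappa>\kappa_{\rm opt}$ (Theorem 4.2).
- Let $q<n$, and suppose that some $M(X)$ has rank $n$. If $\kappa_0$ is the product of the separate infima of $\sigma_1$ and $1/\sigma_n$, then $\kappa_0\le\kappa_{\rm opt}\le\kappa_0^2+2\kappa_0$. The term $\kappa_0^2$ is sharp (Theorem 5.2).
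- If $A=A^*$ and $C=B^*$, then restricting $X$ to Hermitian matrices does not change the infimum in (1.1). No definiteness is assumed (Theorem 6.1).
- Minimizing the condition number over two real unspecified blocks is NP-hard (Theorem 7.2).

1.3. Related work

All of the positive results rest on Theorem 2.2, which determines the largest dimension of a subspace on which two Hermitian forms are both positive definite. The case of dimension one is the classical S-lemma, in the form due to Dines [5] and Yuan [18]; see [16]. Common definite subspaces of convex sets of matrices with constant inertia were studied by Johnson and Rodman [11]. In our application, the inertia varies along the segment. The matrix S-lemma of [17] concerns a different question, namely when one quadratic matrix inequality implies another.

The normal form in Section 2.1 is classical [13]. Canonical forms were used in a related way by Li and Sze [14] to describe higher-rank numerical ranges. Bounds for individual singular values of completions are studied in [10].

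1.4. Outline

In Section 2, we prove the duality theorem for pairs of forms. In Section 3, we apply it to (1.1) and (1.3). The algorithm is presented in Section 4, and the bound for $\kappa_{\rm opt}$ in Section 5. Section 6 treats Hermitian data, and Section 7 contains the hardness results. We conclude in Section 8.

1.5. Notations

All norms are Euclidean or spectral. For $\mathbb K=\mathbb R$, "Hermitian" means real symmetric. We identify a Hermitian matrix $P$ with the form $P(x)=x^*Px$, and we write $\pi(P)$ for its number of positive eigenvalues. A form is *positive* on a subspace if its restriction is positive definite. The *graph* of $X$ is the subspace of all vectors $(v,Xv)$. Graphs are dense among the $q$-dimensional subspaces of $\mathbb K^{q+p}$. We set $D:=\operatorname{diag}(1,2,3,\dots)$, of the order required by the context.

2. Pairs of Hermitian forms

In this section, $P$ and $Q$ are Hermitian matrices of order $d$ over $\mathbb K$.

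2.1. A normal form

We call the pair $(P,Q)$ *generic* if both matrices are nonsingular and $P^{-1}Q$ has $d$ distinct eigenvalues.

Lemma 2.1.

a) *The pair $(P-sI,\,Q-sD)$ is generic for all but finitely many real $s$.*

b) *For a generic pair, there is a basis in which $P$ and $Q$ are real and block diagonal, with blocks of order one and two. On a block of order two, identify real coordinate vectors with complex numbers $\zeta=\zeta_1+\mathrm i\zeta_2$. Then the two bilinear forms are*

$$\operatorname{Re}(c_1\zeta\zeta')\quad\text{and}\quad\operatorname{Re}(c_2\zeta\zeta'),\qquad\text{where}\quad c_2/c_1\notin\mathbb R. \tag{2.1}$$

Proof. Genericity means that two determinants and one discriminant are nonzero. For the pair in a), these are polynomials in $s$. They do not vanish identically, because $(I,D)$ is generic.

For b), note that $\det(Q-\mu P)$ has real coefficients. If $e,e'$ are eigenvectors of $P^{-1}Q$ with eigenvalues $\mu,\mu'$, then $e^*Qe'=\mu'e^*Pe'=\bar\mu\,e^*Pe'$. Hence $e$ and $e'$ are orthogonal for both forms unless $\mu'=\bar\mu$. Each real eigenvalue therefore gives a block of order one.

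For a nonreal pair $\mu,\bar\mu$, take eigenvectors $e,f$, with $f=\bar e$ if $\mathbb K=\mathbb R$. Set $x(\zeta):=\bar\zeta e+\zeta f$. In the basis $x(1),x(\mathrm i)$, we obtain (2.1) with $c_1=2e^*Pf$ and $c_2=\bar\mu c_1$. Since $P$ is nonsingular, $c_1\neq0$. □

2.2. The duality theorem

Theorem 2.2. *The largest dimension of a subspace on which both $P$ and $Q$ are positive is*

$$r:=\min_{0\le t\le1}\pi\big((1-t)P+tQ\big).$$

Proof. Every convex combination is positive on such a subspace, so its dimension is at most $r$. For the converse, let $r\geq1$. The $r$th largest eigenvalue of $(1-t)P+tQ$ has a positive minimum on $[0,1]$. By Lemma 2.1, there is a small $s>0$ such that $(P-sI,Q-sD)$ is generic and all its convex combinations still have at least $r$ positive eigenvalues. A subspace that is positive for this pair is positive for $(P,Q)$. We may thus assume that $(P,Q)$ is in normal form.

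On a block of order two, every convex combination has exactly one positive eigenvalue. Since $c_1,c_2$ are linearly independent over $\mathbb R$, we can choose $\zeta$ with

$$\operatorname{Re}(c_1\zeta^2)=\operatorname{Re}(c_2\zeta^2)=1. \tag{2.2}$$

This gives a vector on which both forms are positive. A block of order one with two positive entries also gives such a vector. Let $r_0$ be the number of blocks of these two kinds. We are done if $r':=r-r_0\le0$.

Blocks with two negative entries never contribute a positive eigenvalue. After scaling, each remaining block has entries $(1,-\mu)$ or $(-1,\mu)$, where $\mu>0$. Set $\tau:=1/(1+\mu)$. A block $(1,-\mu)$ contributes exactly for $t<\tau$, and we say that it *leaves* at time $\tau$. A block $(-1,\mu)$ contributes exactly for $t>\tau$, and we say that it *enters* at time $\tau$. At every $t\in[0,1]$, at least $r'$ of these blocks contribute. Taking $t=0$ and $t=1$ shows that there are at least $r'$ blocks of each kind.

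Order the entering times as $\tau^+_1\le\tau_2^+\le\cdots$ and the leaving times as $\tau_1^-\ge\tau_2^-\ge\cdots$. We claim that

$$\tau_j^+<\tau^-_{r'+1-j},\qquad j=1,\dots,r'. \tag{2.3}$$

Otherwise, at $t=\tau_j^+$, at most $j-1$ entering blocks and at most $r'-j$ leaving blocks would contribute, which is too few.

Consider a pair of blocks in (2.3), with basis vectors $x_+,x_-$ and parameters $\mu_+>\mu_-$. Set

$$x:=x_-+\rho x_+,\qquad\text{where}\quad \rho^2:=\tfrac12(1+\mu_-/\mu_+). \tag{2.4}$$

Then $P(x)=1-\rho^2>0$ and $Q(x)=\rho^2\mu_+-\mu_->0$.

We have found $r_0+r'=r$ vectors on which both forms are positive. They involve disjoint sets of blocks, and so they are mutually orthogonal for both forms. Their span is the required subspace. □

2.3. Consequences

Let $\lambda_q$ denote the $q$th largest eigenvalue. Applying Theorem 2.2 to $P-\theta I$ and $Q-\theta I$ gives a Courant–Fischer formula for two matrices:

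$$\max_{\dim\Gamma=q}\ \min_{x\in\Gamma,\ \|x\|=1}\ \min\{P(x),Q(x)\}=\min_{0\le t\le1}\lambda_q\big((1-t)P+tQ\big).$$

Since graphs are dense, it also follows that two strict quadratic matrix inequalities

$$\begin{bmatrix}I\\X\end{bmatrix}^*P\begin{bmatrix}I\\X\end{bmatrix}>0,\qquad \begin{bmatrix}I\\X\end{bmatrix}^*Q\begin{bmatrix}I\\X\end{bmatrix}>0$$

have a common solution if, and only if, each of their convex combinations has a solution. For problem (1.3), we need the following version.

Corollary 2.3. *Let $1\le q\le d$, and let $r_1,r_2$ be integers. There is a $q$-dimensional subspace $\Gamma$ with $\pi(P|_\Gamma)\ge r_1$ and $\pi(Q|_\Gamma)\ge r_2$ if, and only if,*

$$\begin{gathered}r_1\le\min\{q,\pi(P)\},\qquad r_2\le\min\{q,\pi(Q)\},\\ \pi\big((1-t)P+tQ\big)\ge r_1+r_2-q\quad\text{for all}\quad t\in[0,1].\end{gathered} \tag{2.5}$$

Proof. Replacing a negative $r_j$ by $0$ changes neither statement, so let $r_1,r_2\ge0$. Two subspaces of $\Gamma$ of dimensions $r_1$ and $r_2$ intersect in dimension at least $r_1+r_2-q$. This proves necessity.

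Conversely, Theorem 2.2 gives a subspace $\Gamma_0$ of dimension $\max\{0,r_1+r_2-q\}$ on which both forms are positive. By diagonalizing $P$ on the $P$-orthogonal complement of $\Gamma_0$, we extend $\Gamma_0$ to a $P$-positive subspace of dimension $r_1$. In the same way, we extend it to a $Q$-positive subspace of dimension $r_2$. The sum of the two extensions has dimension at most $q$, and any $q$-dimensional subspace containing it will do. □

3. A criterion for feasibility

3.1. An equivalent formulation

We call $z>0$ *regular* for $M$ if it is not an eigenvalue of $KK^*$. Let $\nu(z)$ be the number of eigenvalues of $KK^*$ that exceed $z$.

Lemma 3.1. *Let $z$ be regular, and set $Y:=\begin{bmatrix}I\\X\end{bmatrix}$. Then*

$$\#\{j\mid\sigma_j(M(X))^2>z\}=\nu(z)+\pi(-Y^*S(z)Y),$$

$$\#\{j\mid\sigma_j(M(X))^2\ge z\}=\nu(z)+q-\pi(Y^*S(z)Y).$$

Proof. We have $M(X)=K+NYC$ and $KC^*=0$. Hence

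$$M(X)M(X)^*=KK^*+NY(CC^*)Y^*N^*.$$

It follows that the two Schur complements of

$$\begin{bmatrix}zI-KK^*&NY\\Y^*N^*&(CC^*)^{-1}\end{bmatrix}$$

are $zI-M(X)M(X)^*$ and $Y^*S(z)Y$. The block $(CC^*)^{-1}$ is positive definite. The block $zI-KK^*$ is nonsingular and has $\nu(z)$ negative eigenvalues. Counting the negative and the nonpositive eigenvalues of the whole matrix in both ways gives the claim. □

3.2. The criterion

Let $\tilde S$ and $\tilde\nu$ be the quantities associated with $\tilde M$.

Theorem 3.2. *Let $b$ be regular for $M$, and let $a$ be regular for $\tilde M$. There is an $X\in\mathbb K^{p\times q}$ with*

$$\sigma_k(M(X))^2<b\quad\text{and}\quad\sigma_l(\tilde M(X))^2>a \tag{3.1}$$

*if, and only if, (2.5) holds with*

$$P=S(b),\quad Q=-\tilde S(a),\quad r_1=\nu(b)+q-k+1,\quad r_2=l-\tilde\nu(a). \tag{3.2}$$

Proof. By Lemma 3.1, the inequalities (3.1) are equivalent to $\pi(Y^*PY)\ge r_1$ and $\pi(Y^*QY)\ge r_2$. These are conditions on the restrictions of $P$ and $Q$ to the graph of $X$. They are preserved under small perturbations of the subspace, and graphs are dense. Thus Corollary 2.3 applies. □

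Theorem 3.3. *Let $m\ge n$ and $0<\alpha<\beta$. There is an $X\in\mathbb K^{p\times q}$ such that all singular values of $M(X)$ lie in $(\alpha,\beta)$ if, and only if,*

a) *$\alpha<\gamma_j<\beta$ for $j=1,\dots,n-q$, and*

b) *$\pi\big((1-t)S(\beta^2)-tS(\alpha^2)\big)\ge q$ for all $t\in[0,1]$.*

*In particular, $\kappa_{\rm opt}$ is the infimum of $\beta/\alpha$ over all pairs that satisfy a) and b).*

Proof. Since $M(X)$ agrees with $A$ on $\ker C$, every $\gamma_j$ lies between $\sigma_n(M(X))$ and $\sigma_1(M(X))$. Hence a) is necessary. The nonzero eigenvalues of $KK^*$ are among the $\gamma_j^2$. Therefore, under a), both $\alpha^2$ and $\beta^2$ are regular, with $\nu(\beta^2)=0$ and $\nu(\alpha^2)=n-q$. Now apply Theorem 3.2 with $\tilde M=M$, $k=1$ and $l=n$. Then $r_1=r_2=q$, and (2.5) reduces to b). □

The criterion does not refer to the field. Consequently, for real data, complex matrices $X$ give no smaller infimum than real ones.

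4. A polynomial-time method

In this section, the data are rational; in the complex case, their real and imaginary parts are rational. Running times are measured in bit operations.

4.1. The method

The following algorithm applies to (1.3), and hence to (1.1).

Algorithm 4.1. (Construction of $X$ for a rational bound $\kappa>\kappa_{\rm opt}$.)

0) Find a rational $a>0$ such that $a$ and $b=\kappa^2a$ are regular and pass the test of Theorem 3.2. Define $P,Q,r_1,r_2$ by (3.2), and set $r=\max\{0,r_1+r_2-q\}$.

1) Find a rational $s>0$ such that $(P-sI,Q-sD)$ is generic and all its convex combinations have at least $r$ positive eigenvalues.

2) Compute the eigenvectors of this pair, and form $r$ vectors as in the proof of Theorem 2.2. Round them to rational vectors that span a subspace on which $P$ and $Q$ are positive.

3) Extend this subspace to dimension $q$ as in Corollary 2.3. Write a basis as $\begin{bmatrix}V\\W\end{bmatrix}$, with $V$ of order $q$.

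4) Find a rational $\theta$ such that $V+\theta I$ is nonsingular and the two inertia bounds still hold with $V+\theta I$ in place of $V$. Set $X=W(V+\theta I)^{-1}$.

For (1.1), we have $r=q$, and no extension is needed in step 3).

4.2. Complexity analysis

We use the following result of Collins [3]; see also [1, Chapter 11]. For a family of integer polynomials in a *fixed* number of variables, one can compute an adapted cylindrical algebraic decomposition, together with the signs of the polynomials on all cells. The time is polynomial in the number of polynomials, their degrees, and the lengths of their coefficients.

This has the following consequence.

(E) Suppose that a subset of $\mathbb R$ is defined by a formula with a fixed number of real variables. Suppose also that the quantifier-free part is a polynomial-time computable function of the signs of given polynomials. Then the endpoints of the components of the set can be computed in polynomial time, as algebraic numbers. If the set has an interior point, a rational interior point can be found in polynomial time.

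Theorem 4.2. *For rational data in (1.1) or (1.3), one can decide in polynomial time whether $\kappa_{\rm opt}$ is finite. If it is, one can compute it in polynomial time, as a root of an integer polynomial with an isolating interval. Given a rational $\kappa>\kappa_{\rm opt}$, Algorithm 4.1 finds a rational $X$ with objective value less than $\kappa$, in time polynomial in the lengths of the data and of $\kappa$.*

Proof. The inequalities (3.1) are strict, and only finitely many values are not regular. Hence $\kappa>\kappa_{\rm opt}$ holds if, and only if, $\kappa>0$ and some regular pair $(a,\kappa^2a)$ passes the test of Theorem 3.2. For fixed $\kappa$, the set of such $a$ is open.

Condition (2.5) does not change if $P$ and $Q$ are multiplied by positive numbers. We may therefore multiply $S(z)$ by $\det(zI-KK^*)^2$, and treat $\tilde S$ in the same way. The entries of $(1-t)P+tQ$ then become polynomials in $\kappa,a,t$. So do the coefficients of its characteristic polynomial. They have polynomial degree and length, and they can be computed by interpolation.

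A Hermitian matrix has only real eigenvalues. By Descartes' rule, its inertia is thus determined by the signs of these coefficients. The same applies to $\nu$, $\tilde\nu$ and the regularity conditions. Consequently, the statement $\kappa>\kappa_{\rm opt}$ is a formula of the type "there is an $a$ such that for all $t$" in three variables. By (E), we obtain $\kappa_{\rm opt}$.

We now turn to the algorithm. Steps 0), 1) and 4) each select a rational point from a set with nonempty interior. Each of these sets is described, as above, with at most two variables. Hence (E) applies. Step 3) consists of Gaussian elimination and diagonalization by congruence over the rationals, which take polynomial time.

It remains to consider step 2). All eigenvalues are simple. An eigenvector is given by a nonzero column of the adjugate of $Q-sD-\mu(P-sI)$, and its entries are polynomials in the eigenvalue $\mu$. Each vector in (2.2) or (2.4) involves at most two eigenvalues, together with a bounded number of square roots. Its entries, and the values of the two forms on it, are therefore algebraic numbers of polynomial degree and polynomial logarithmic height.

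Nonzero numbers of this kind have moduli between $2^{-L}$ and $2^L$, where $L$ is polynomial in the input length. They can be compared, and approximated to polynomially many bits, in polynomial time [1]. The two Gram matrices of the $r$ vectors, with respect to $P-sI$ and $Q-sD$, are diagonal with entries at least $2^{-L}$. Hence they remain positive definite after rounding to polynomially many bits. The Gram matrices for $P$ and $Q$ are then positive definite as well.

By Lemma 3.1, the output satisfies (3.1) with $b=\kappa^2a$. □

4.3. A sketch of a simpler implementation

For moderate accuracy in (1.1), quantifier elimination can be avoided. For a generic pair, the test of Theorem 3.3 requires one generalized eigenvalue problem of order $p+q$, followed by a count of the entering and leaving blocks.

Let $q<n$, and let $\bar\kappa>\kappa_{\rm opt}$ be known. Every $M(X)$ with condition number at most $\bar\kappa$ has its singular values in $[\gamma_1/\bar\kappa,\ \gamma_1\bar\kappa]$. Cover this interval by a geometric grid with ratio $1+\epsilon$, where $0<\epsilon\le1$, with an extra point at each end. Start with $\alpha$ and $\beta$ at the lowest point. Increase $\alpha$ after a successful test, and increase $\beta$ otherwise. Since feasibility is monotone in both parameters, this finds the smallest feasible $\beta$ for every $\alpha$ on the grid. After $\mathcal O(1+\epsilon^{-1}\log\bar\kappa)$ tests, we obtain $\kappa_{\rm opt}$ to within a factor $(1+\epsilon)^2$.

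5. A bound for the optimal condition number

In this section, we consider (1.1) with $q<n$, and we assume that some $M(X)$ has rank $n$. Set

$$\beta_0:=\inf_X\sigma_1(M(X)),\qquad\alpha_0:=\sup_X\sigma_n(M(X)),\qquad\kappa_0:=\beta_0/\alpha_0.$$

For square matrices (1.2), the numbers $\beta_0$ and $\alpha_0$ are the optimal values of the separate problems solved in [15, 4, 7]. Note that $0<\alpha_0\le\gamma_j\le\beta_0$ for all $j$. We first prove an auxiliary result.

Lemma 5.1. *Let $f,g$ be Hermitian forms with $f$ positive definite and $0\le g\le b_0f$. Suppose that $g\ge a_0f$ on a subspace $\mathcal U$, and let $0<a<a_0\le b_0$. Then, for all $x$,*

$$g(x)-af(x)\ge-\frac{ab_0}{a_0-a}\,\min_{u\in\mathcal U}f(x+u).$$

Proof. Write $x=u+x_0$, with $u\in\mathcal U$ and $x_0$ orthogonal to $\mathcal U$ with respect to $f$. The minimum is $f(x_0)$. The cases $u=0$ and $x_0=0$ are clear, so we may assume that $u\ne0$ and $f(x_0)=1$.

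Let $G=[g_{ij}]$ be the matrix of $g$ in the $f$-orthonormal basis $u/\sqrt{f(u)},\,x_0$. Then $g_{11}\ge a_0$. From $G\ge0$ and $G^2\le b_0G$, we get

$$|g_{12}|^2\le g_{11}g_{22}\quad\text{and}\quad|g_{12}|^2\le g_{11}(b_0-g_{11}).$$

Minimizing over the first coordinate gives

$$g(x)-af(x)\ge g_{22}-a-\frac{|g_{12}|^2}{g_{11}-a}\ge-a-\frac{a|g_{12}|^2}{g_{11}(g_{11}-a)}\ge-\frac{a(b_0-a)}{g_{11}-a}.$$

This implies the claim. □

Theorem 5.2. *Under the assumptions of this section,*

$$\kappa_0\le\kappa_{\rm opt}\le\kappa_0^2+2\kappa_0.$$

*For every value $\kappa_0\ge1$, there is a $3\times3$ completion problem with $\kappa_{\rm opt}\ge\kappa_0^2-1$.*

Proof. The lower bound is clear. Choose $X_1,X_2$ such that

$$b_0:=\sigma_1(M(X_1))^2\quad\text{and}\quad a_0:=\sigma_n(M(X_2))^2>0$$

are arbitrarily close to $\beta_0^2$ and $\alpha_0^2$. Set

$$\omega:=\sqrt{b_0/a_0},\qquad s:=\omega+1,\qquad a:=\frac{a_0}{1+s},\qquad b:=(1+s)b_0.$$

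Then $a<a_0\le\gamma_j^2\le b_0<b$ for all $j$. Let $P:=bS(b)$ and $Q:=-aS(a)$. Writing $x=C^+v+u$ with $u\in\ker C$ and minimizing over $u$, we find that, at $y=(v,Xv)$,

$$P(y)=\min_{Cx=v}\big(b\|x\|^2-\|M(X)x\|^2\big),\qquad Q(y)=\min_{Cx=v}\big(\|M(X)x\|^2-a\|x\|^2\big).$$

First, let $X=X_1$ and $\delta_1:=\min_{Cx=v}\|x\|^2$. We apply Lemma 5.1 with $f(x)=\|x\|^2$, $g(x)=\|M(X_1)x\|^2$ and $\mathcal U=\ker C$. Together with $g\le b_0f$, this gives

$$P(y)\ge sb_0\,\delta_1,\qquad Q(y)\ge-\frac{b_0}{s}\,\delta_1.$$

Hence $\lambda P+Q$ is positive on the graph of $X_1$ for $\lambda>1/s^2$, and so is $P$.

Next, let $X=X_2$ and $\delta_2:=\min_{Cx=v}\|M(X_2)x\|^2$. We apply Lemma 5.1 with $f(x)=\|M(X_2)x\|^2$ and $g(x)=\|x\|^2$, and with $1/b,\,1/b_0,\,1/a_0$ in place of $a,\,a_0,\,b_0$. Together with $g\le f/a_0$, this gives

$$P(y)\ge-\frac{1+s}{s}\,\omega^2\delta_2,\qquad Q(y)\ge\frac{s}{1+s}\,\delta_2.$$

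Hence $\lambda P+Q$ is positive on the graph of $X_2$ for $0\le\lambda<s^2/((1+s)^2\omega^2)$.

Since $s^2>(1+s)\omega$, the two ranges of $\lambda$ overlap. Thus every convex combination of $P$ and $Q$ has at least $q$ positive eigenvalues. By Theorem 3.3,

$$\kappa_{\rm opt}\le\sqrt{b/a}=\omega(\omega+2).$$

Letting $\omega\to\kappa_0$ proves the upper bound.

For the last claim, let $h\ge0$ and consider, for $x\neq0$,

$$M(x)=\begin{bmatrix}1&0&0\\0&1&h\\h&0&x\end{bmatrix},\qquad M(x)^{-1}=\begin{bmatrix}1&0&0\\h^2/x&1&-h/x\\-h/x&0&1/x\end{bmatrix}.$$

The numbers $\gamma_j$ are $1$ and $\sqrt{1+h^2}$. Letting $x\to0$ and $x\to\infty$ shows that $\beta_0=\sqrt{1+h^2}$ and $\alpha_0=1$. On the other hand, $\operatorname{cond}M(x)\ge|x|\cdot h^2/|x|=\kappa_0^2-1$ for all $x\ne0$. □

6. Hermitian data

For the norm, a completion of Hermitian data can be replaced by its Hermitian part. This fails for the condition number, because the Hermitian part may be singular. The following result shows that a suitable Hermitian completion exists nevertheless.

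Theorem 6.1. *Let $A=A^*$ and $C=B^*$. If all singular values of some $M(X)$ lie in $(\alpha,\beta)$, where $\alpha>0$, then the same holds for a Hermitian $X\in\mathbb K^{q\times q}$.*

For the proof, we need a symmetric version of Theorem 2.2. Let $U,V$ be Hermitian matrices of order $q$ with $V-U$ nonsingular. Set $Z:=(U+V)/2$ and $R:=(V-U)/2$, and define

$$\begin{aligned}h_{U,V}(v,w)&:=2\operatorname{Re}\big[(w-Uv)^*(V-U)^{-1}(Vv-w)\big]\\&\phantom{:}=v^*Rv-(w-Zv)^*R^{-1}(w-Zv).\end{aligned} \tag{6.1}$$

Lemma 6.2. *If $\|v\|^2-\|w\|^2$ and $h_{U,V}$ are both positive on the graph of some matrix, then both are nonnegative on the graph of some Hermitian matrix.*

Proof. The hypothesis is preserved under small perturbations of $(U,V)$. The conclusion is preserved under limits, since the Hermitian matrices in question have norm at most one. It thus suffices to consider a dense set of pairs. We assume that

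$$U':=(I+U)(I-U)^{-1}\quad\text{and}\quad V':=(I+V)(I-V)^{-1}$$

exist and form a generic pair, and that $V-U$ is nonsingular.

Set $v':=(v-w)/\sqrt2$ and $w':=(v+w)/\sqrt2$. Then $\|v\|^2-\|w\|^2=2\operatorname{Re}v'^*w'$. Moreover,

$$w-Uv=\tfrac1{\sqrt2}(I-U)(w'-U'v'),\qquad(V'-U')^{-1}=\tfrac12(I-U)(V-U)^{-1}(I-V).$$

The first identity also holds for $V$, and so $h_{U,V}(v,w)=h_{U',V'}(v',w')$. The graph of a positive definite $X'$ in the new variables is the graph of the Hermitian matrix $(X'-I)(X'+I)^{-1}$ in the old ones.

We drop the primes, and set $P:=2\operatorname{Re}v^*w$ and $Q:=h_{U,V}$. By hypothesis,

$$\pi(\lambda P+Q)\ge q\quad\text{for all}\quad\lambda>0. \tag{6.2}$$

The substitution $v\to Tv$, $w\to T^{-*}w$ preserves $P$ and acts on $U$, $V$ and $X$ by congruence. By Lemma 2.1, we may thus assume that $U$ and $V$ are real and block diagonal, and we can work over $\mathbb R$. It suffices to find a $q$-dimensional subspace on which $P$ and $Q$ are positive and the skew form

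$$J:=v^T\hat w-w^T\hat v$$

vanishes. Indeed, such a subspace is the graph of a symmetric positive definite matrix.

On a block of order two, we identify $v$ with $v_1+\mathrm iv_2$ and $w$ with $w_1-\mathrm iw_2$. On every block, we then have

$$P=2\operatorname{Re}(vw),\qquad Q=2\operatorname{Re}\frac{(w-c_1v)(c_2v-w)}{c_2-c_1},\qquad J=\operatorname{Re}(v\hat w-w\hat v).$$

Here $c_1\ne c_2$ are nonzero, and all quantities are real on blocks of order one.

Consider first a block of order one with $c_1c_2<0$. The form $\lambda P+Q$ takes opposite signs at $(1,0)$ and $(0,1)$, so it has exactly one positive eigenvalue. Also, $Q(1,x)$ changes sign at a positive value of $x$. Hence the block contains a line on which both forms are positive.

In all other cases, we scale $v$ and $w$ reciprocally so that $c_1c_2=1$. With $\xi:=(v+w)/\sqrt2$ and $\eta:=(w-v)/\sqrt2$, we obtain

$$P=\operatorname{Re}(\xi^2-\eta^2),\qquad Q=\operatorname{Re}(\mu\xi^2-\eta^2/\mu),\qquad J=\operatorname{Re}(\xi\hat\eta-\eta\hat\xi),$$

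where

$$\mu=\frac{c_1+c_2-2}{c_2-c_1},\qquad\frac1\mu=\frac{c_1+c_2+2}{c_2-c_1}.$$

In particular, $\mu\ne\pm1$. On blocks of order two, $\mu$ is not real, because $\mu+1/\mu=2(c_1+c_2)/(c_2-c_1)$ is not real. We distinguish four cases, and we count positive eigenvalues for $\lambda>1$.

(i) The number $\mu$ is not real. Then $\lambda P+Q$ has exactly two positive eigenvalues. Choose $\zeta$ with $\operatorname{Re}\zeta^2>0$ and $\operatorname{Re}(\mu\zeta^2)>0$. On the plane $\xi\in\zeta\mathbb R$, $\eta\in\mathrm i\bar\zeta\mathbb R$, both forms are positive and $J$ vanishes.

(ii) We have $\mu>0$. There is exactly one positive eigenvalue, and both forms are positive on the line $\eta=0$.

(iii) We have $\mu=-\chi$ with $\chi>1$. There is no positive eigenvalue if $\chi\ge\lambda$, and there is one otherwise.

(iv) We have $\mu=-1/\chi'$ with $\chi'>1$. There are two positive eigenvalues if $\chi'>\lambda$, and there is one otherwise. Both forms are positive on the line $\xi=\rho\eta$ for $1<\rho<\chi'$.

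By (6.2), for every $\lambda>1$, there are at least as many blocks (iv) with $\chi'>\lambda$ as blocks (iii) with $\chi\ge\lambda$. Sorting both lists, we can assign to each block (iii) its own block (iv) with $\chi'>\chi$.

For such a pair, with coordinates $(\xi,\eta)$ and $(\xi',\eta')$, consider the plane

$$\xi'=\rho\eta,\qquad\eta'=\xi/\rho,\qquad\text{where}\quad1<\rho^2<\chi'/\chi.$$

On this plane, $J$ vanishes, and

$$P=(1-\rho^{-2})\xi^2+(\rho^2-1)\eta^2,\qquad Q=\Big(\frac{\chi'}{\rho^2}-\chi\Big)\xi^2+\Big(\frac1\chi-\frac{\rho^2}{\chi'}\Big)\eta^2.$$

Both forms are positive. We take these planes for the matched pairs, and the lines and planes found above for all other blocks. Their sum has dimension $q$, and it has the required properties. □

Proof of Theorem 6.1. The case $q=n$ is trivial, since $M(X)$ then ranges over all matrices. Otherwise, we apply a unitary similarity and an affine change of $X$ that preserves Hermitian matrices. We may thus assume that

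$$M(X)=\begin{bmatrix}A_0&B_0\\B_0^*&X\end{bmatrix},\qquad A_0=A_0^*.$$

Choose $\alpha'>\alpha$ and $\beta'<\beta$ such that the given completion has its singular values in $(\alpha',\beta')$, and such that $\alpha'$ is not a singular value of $A_0$. Let $\sigma\in\{\alpha',\beta'\}$. The matrix

$$H_\sigma:=\begin{bmatrix}\sigma I&M(X)\\M(X)^*&\sigma I\end{bmatrix}$$

has the eigenvalues $\sigma\pm\sigma_j(M(X))$. Its leading principal submatrix of order $2n-q$ does not involve $X$, and it is nonsingular. This submatrix is positive definite for $\sigma=\beta'$, and it has $n-q$ negative eigenvalues for $\sigma=\alpha'$.

We compute its Schur complement in two steps, eliminating first the rows and columns that contain $A_0$. With $\Omega:=(\sigma^2I-A_0^2)^{-1}$, the result is

$$\Sigma_\sigma(X)=R_\sigma-(X-Z_\sigma)^*R_\sigma^{-1}(X-Z_\sigma),$$

where

$$R_\sigma=\sigma(I-B_0^*\Omega B_0),\qquad Z_\sigma=-B_0^*A_0\Omega B_0.$$

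Both matrices are Hermitian, $R_\sigma$ is nonsingular, and $R_{\beta'}>0$. The given completion satisfies $\Sigma_{\beta'}(X)>0$ and $-\Sigma_{\alpha'}(X)>0$.

Now substitute $X=Z_{\beta'}+R_{\beta'}^{1/2}\hat XR_{\beta'}^{1/2}$. Up to congruence, the first inequality becomes $I-\hat X^*\hat X>0$. The second states that a form of the type (6.1) is positive on the graph of $\hat X$. By Lemma 6.2, some Hermitian $X$ satisfies $\Sigma_{\beta'}(X)\ge0$ and $\Sigma_{\alpha'}(X)\le0$. For this $X$, the matrix $H_{\beta'}$ is positive semidefinite, and $H_{\alpha'}$ has $n$ nonpositive eigenvalues. Hence all singular values of $M(X)$ lie in $[\alpha',\beta']$. □

7. Three forms and two blocks

In this section, $\mathbb K=\mathbb R$. We use the NP-complete partition problem [9]: given a vector $g$ of $n$ positive integers, decide whether $g^Ts=0$ for some $s\in\{\pm1\}^n$. Let $e$ be the vector of all ones, and set $T:=c\,n^5\|g\|_1$, where $c$ is a sufficiently large absolute integer constant.

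Lemma 7.1. *Suppose that $V\in\mathbb R^{n\times n}$ satisfies*

$$\sigma_n(V)\ge1-2n/T,\qquad\|DVD^{-1}\|\le1+1/T,\qquad|g^TVe|\le1/2. \tag{7.1}$$

*Then the partition problem has a solution.*

Proof. The matrices $V$ and $DVD^{-1}$ have the same determinant. By (7.1), all singular values of both are therefore $1+\mathcal O(n^2/T)$. Thus

$$VV^T=I+\mathcal O(n^2/T)\quad\text{and}\quad V^TD^2V=D^2+\mathcal O(n^4/T).$$

Multiplying the second relation by $V$ from the left gives $D^2V-VD^2=\mathcal O(n^4/T)$. The diagonal entries of $D^2$ are distinct integers, and so all off-diagonal entries of $V$ are $\mathcal O(n^4/T)$. By the first relation, $V_{jj}=s_j+\mathcal O(n^4/T)$ with $s_j=\pm1$. Consequently,

$$|g^Ts|\le\tfrac12+\mathcal O(n^5\|g\|_1/T)<1.$$

Since $g^Ts$ is an integer, it is zero. □

Theorem 7.2. *For rational data, the following problems are NP-hard.*

a) *Given three symmetric matrices and an integer $q$, decide whether all three are positive on some real subspace of dimension $q$.*

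b) *Given a number $\kappa$ and a square matrix with two unspecified square blocks in disjoint rows and columns, decide whether it has a real completion with condition number at most $\kappa$.*

Proof. For a), take $q=n$ and the following forms in $(v,w)\in\mathbb R^n\times\mathbb R^n$:

$$\|w\|^2-(1-2n/T)^2\|v\|^2,\qquad(1+1/T)^2\|Dv\|^2-\|Dw\|^2,$$

$$\|g\|^2\Big(\|v\|^2-\frac{(e^Tv)^2}{n}\Big)+\frac{\|v\|^2}{4n}-(g^Tw)^2.$$

If $g^Ts=0$, then all three are positive on the graph of $\operatorname{diag}(s)$. For the third form, this holds because $\operatorname{diag}(s)g$ is orthogonal to $e$. Conversely, an $n$-dimensional subspace on which the second form is positive is the graph of a matrix $V$. Positivity of all three forms then gives (7.1), the last inequality by taking $v=e$.

For b), set

$$L:=\frac12\begin{bmatrix}D&D\\TI&-TI\\T^3g^T&-T^3g^T\end{bmatrix},\qquad R:=\begin{bmatrix}D^{-1}&T^{-2}e\\D^{-1}&-T^{-2}e\end{bmatrix}.$$

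Let $\Lambda:=1+\|L\|+\|R\|$, and choose a rational $\epsilon>0$ of polynomial length with $5\epsilon\Lambda T\le1$. We consider the square matrix

$$M:=\begin{bmatrix}Z&0&\epsilon R\\\epsilon L&\epsilon^3I&0\\0&0&\epsilon^3I\end{bmatrix},\qquad Z:=\begin{bmatrix}X_1&0\\0&X_2\end{bmatrix},$$

with unspecified blocks $X_1,X_2$ of order $n$, and we set $\kappa:=(1+1/T)\epsilon^{-4}$. The matrix $M$ is nonsingular if, and only if, $Z$ is. With $W:=Z^{-1}$, we have

$$\epsilon^4M^{-1}=\begin{bmatrix}\epsilon^4W&0&-\epsilon^2WR\\-\epsilon^2LW&\epsilon I&LWR\\0&0&\epsilon I\end{bmatrix}.$$

Writing $W=\operatorname{diag}(V+\Delta,V-\Delta)$, we also have

$$LWR=\begin{bmatrix}DVD^{-1}&T^{-2}D\Delta e\\T\Delta D^{-1}&T^{-1}Ve\\T^3g^T\Delta D^{-1}&Tg^TVe\end{bmatrix}. \tag{7.2}$$

Suppose that $g^Ts=0$, and take $X_1=X_2=\operatorname{diag}(s)$. Then $\Delta=0$ and $\|LWR\|=1$. Both $\|M\|$ and $\epsilon^4\|M^{-1}\|$ are at most $1+\epsilon\Lambda$. Hence $\operatorname{cond}M\le\kappa$.

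Conversely, suppose that $\operatorname{cond}M\le\kappa$. Then $\|Z\|\,\|LWR\|\le1+1/T$. This product is invariant under scaling of $Z$, so we may assume that $\|Z\|=1$. Then $\sigma_n(V+\Delta)\ge1$. From (7.2), we read off

$$\|DVD^{-1}\|\le1+1/T,\qquad\|\Delta\|\le2n/T,\qquad|g^TVe|\le2/T.$$

Thus $V$ satisfies (7.1), and Lemma 7.1 completes the proof. □

8. Concluding remarks

We showed that the condition number of $A+BXC$ can be minimized globally in polynomial time, for arbitrary rational data and one unconstrained block $X$. The reason is that two strict quadratic matrix inequalities are jointly solvable whenever all their convex combinations are solvable. This principle does not require convexity, and it applies to any ratio of two singular values of the type (1.3). Unless P = NP, polynomial solvability over the reals extends neither to three such inequalities nor to two blocks.

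Our complexity result concerns exact arithmetic. We have not analyzed the method of Section 4.3 in floating-point arithmetic, where nearly multiple eigenvalues will require care, and we have not tested it numerically. For Hermitian data, Theorems 4.2 and 6.1 give the optimal value in polynomial time, but we have not bounded the cost of constructing a Hermitian completion. Finally, it would be interesting to know whether a dimension-free estimate like Theorem 5.2 holds when a whole block triangle is unspecified.
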